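\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\title{The Critical H\"older Exponent of Slow-Fast Finite-Difference Distributed Optimization in Dimension $d\ge2$ Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper determines how rough the costs may be in slow-fast zeroth-order distributed optimization. Agents on a connected undirected graph are disturbed by independent Brownian motions and follow a filtered finite difference of their costs, with an odd stencil of radius $\gamma$ and a filter of time constant $\eps$. Each cost is a smooth strongly convex function plus a bounded term that is only $\theta$-H\"older in time and space, so it may be nonconvex and nowhere differentiable. For $\theta>1/3$, the network converges in law to one and the same diffusion however $(\eps,\gamma)\to0$. The reduced system $\eps=0$ then has a mean-square tracking bound that is uniform in $\gamma$. With a vanishing radius and suitable gains, it follows the global minimum of sufficiently slowly varying costs to any prescribed accuracy in probability. In dimension $d\ge2$, no finite odd stencil and no tuning of $(\eps,\gamma)\to0$ lowers the exponent. Convergence fails for some static cost at $\theta=1/3$. For $\theta<1/3$ and a Baire-generic static cost, every compactly supported continuous vector field appears as a spurious drift along a subsequence.

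\section{Introduction}

In distributed time-varying optimization, a network of agents has to follow the minimizer of a sum of local costs that change with time. Zeroth-order methods do this from function values alone, an idea that goes back to Kiefer and Wolfowitz \cite{KW}. Li and Huang \cite{LH} recently proposed a continuous-time scheme of this kind for stochastic multi-agent systems (SMASs). A fast subsystem filters coordinate-wise central differences, and a slow subsystem combines the result with signed-power consensus terms. Their analysis covers strongly convex costs with Lipschitz gradients, and they leave the nonconvex time-varying case open.

The scheme itself never uses a derivative, so it is natural to ask which costs it can handle. Zeroth-order Langevin algorithms \cite{NRRV,BL} and a zeroth-order slow-fast sampler \cite{DV} have been analyzed for differentiable costs. Randomized smoothing gives guarantees for nonconvex Lipschitz costs \cite{NS,LZJ}, also over networks \cite{SS}, because the mean of the estimator is the exact gradient of a smoothed cost. However, a fixed stencil does not in general produce a gradient field, and a filter adds a delay. For a $\theta$-H\"older cost the estimator is of size $\gamma^{\theta-1}$, and its non-gradient part can be just as large.

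Meanwhile, stochastic differential equations with distributional drift have become well understood. Static rough potentials can be treated by Dirichlet forms \cite{Mathieu}. Time-dependent drifts of regularity $\theta-1$ are covered by \cite{FIR} when $\theta>1/2$. Delarue and Diel \cite{DD} in one dimension, and Cannizzaro and Chouk \cite{CC} in all dimensions, reached $\theta>1/3$, provided that a second-order enhancement of the drift is supplied. In one dimension, \cite{DD} constructs it for potentials with enough time regularity. In this range the solution depends on the enhancement, and in other rough problems finite differences \cite{HMW} and small inertia \cite{FGL} are known to change the limit. These results therefore do not say whether the algorithm converges. Nor do they say whether $1/3$, where first-order paracontrolled calculus stops \cite{GIP}, is a real obstruction for it.

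Three difficulties have to be overcome. First, at the length scale $\ell=\gamma+\sqrt\eps$ the estimator interacts with itself to give a drift of apparent size $\ell^{2\theta-1}$, which diverges for $\theta<1/2$. Second, the fast variable need not be close to its quasi-steady state, so the usual singular perturbation argument is unavailable. Third, a negative result must hold for every stencil and every relation between $\eps$ and $\gamma$.

We show that the quadratic interaction cancels by a parity symmetry, whereas the cubic one, of size $\ell^{3\theta-1}$, survives. The contributions are as follows. Throughout, the noises are independent and isotropic, the stencil is odd, and the costs are bounded H\"older perturbations of smooth strongly convex functions.
\begin{itemize}
\item For $\theta>1/3$, the slow-fast system converges in law as $(\eps,\gamma)\to0$, with no relation imposed between the two parameters. The limit does not depend on the stencil (Theorem \ref{th:limit}).
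\item For $\theta>1/3$, the reduced system has an ultimately bounded mean-square tracking error, uniformly in the radius (Theorem \ref{th:geub}). If $\gamma_t\to0$ and the costs vary slowly, its law follows the moving Gibbs measure, which gives global tracking for nonconvex costs (Theorem \ref{th:gibbs}, Corollary \ref{cor}).
\item For $d\ge2$, every finite stencil and every sequence $(\eps,\gamma)\to0$, convergence fails for some static cost with $\theta=1/3$. For $\theta<1/3$, generic static costs produce arbitrary spurious drifts. They also make the mean-square error of the reduced system unbounded under a given polynomially decaying radius (Theorem \ref{th:sharp}).
\end{itemize}
The proofs use Zvonkin's change of variables \cite{Zv,FIR}, the paracontrolled fixed point of \cite{GIP,CC}, and correctors from homogenization \cite{PS}. The spurious drift is a ratchet effect in the sense of \cite{Reimann}. The new steps are the cancellation for stencils, a change of variables that absorbs the filter, and the nondegeneracy of the cubic drift.

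Section 2 collects preliminaries and Section 3 describes the problem and the system. Section 4 contains the results and their proofs. Section 5 gives an explicit example, and Section 6 concludes.

\section{Preliminaries}
\subsection{Basic Lemmas}
We write $a\lesssim b$ for $a\le Cb$. Let $\Delta_m$, $m\ge-1$, be the Littlewood--Paley blocks on $\R^D$, with even kernels \cite{BCD}. For distributions depending on $t\ge0$, put
\[
\|w\|_s=\sup_{t,m}2^{ms}\|\Delta_mw(t)\|_\infty,\qquad
\tn w=\|w\|_\infty+\sup\frac{|w(t,x)-w(t',x')|}{(|t-t'|^{1/2}+|x-x'|)^{1/3}} .
\]
A product splits as $w_1w_2=w_1\prec w_2+w_2\prec w_1+w_1\circ w_2$, where
\[
w_1\prec w_2=\sum_{l<m-1}\Delta_lw_1\Delta_mw_2,\qquad w_1\circ w_2=\sum_{|l-m|\le1}\Delta_lw_1\Delta_mw_2 .
\]

\begin{lemma}[{\cite[Lemmas 2.1, 2.4]{GIP}}]\label{lem:bony}
One has $\|w_1\prec w_2\|_{s_2}\lesssim\|w_1\|_\infty\|w_2\|_{s_2}$. The quantity $\|w_1\|_{s_1}\|w_2\|_{s_2}$ bounds, up to a constant, $\|w_1\prec w_2\|_{s_1+s_2}$ if $s_1<0$, and $\|w_1\circ w_2\|_{s_1+s_2}$ if $s_1+s_2>0$. If $0<s_1<1$, $s_2+s_3<0$ and $s_1+s_2+s_3>0$, then
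\[
\mathcal C(w_1,w_2,w_3)=(w_1\prec w_2)\circ w_3-w_1(w_2\circ w_3)
\]
extends to a trilinear map with $\|\mathcal C(w_1,w_2,w_3)\|_{s_1+s_2+s_3}\lesssim\prod_j\|w_j\|_{s_j}$.
\end{lemma}

Let $\HH=\partial_t+\Delta$. For $\lambda\ge1$ define
\[
R_\lambda w(t)=\int_0^\infty e^{-\lambda s}e^{s\Delta}w(t+s)\,ds,\qquad\text{so that}\quad \HH R_\lambda w=\lambda R_\lambda w-w,
\]
and set $R_\infty=0$. For a kernel $k$ let $|k|_j=\int|y|^j|k(y)|dy$. If $k$ is the kernel of $e^{-s}\nabla e^{s\Delta}$, smoothly restricted to frequencies of size $2^m$, then scaling gives
\begin{equation}\label{heat}
|k|_j\lesssim 2^{m(1-j)}e^{-cs4^m},\qquad 0\le j\le1 .
\end{equation}

\begin{lemma}\label{lem:res}
Let $1/3<\theta<1/2$ and $r=(\theta-1/3)/2$. Uniformly in $\lambda\ge1$,
\begin{align}
\tn{R_\lambda w}+\tn{\nabla R_\lambda w}&\lesssim\lambda^{-r}\|w\|_{\theta-1},\label{res1}\\
\lambda^{1/2}\|R_\lambda w\|_\infty+\|\nabla R_\lambda w\|_\infty&\lesssim\lambda^{-\theta/2}\|w\|_{\theta-1},\label{res2}\\
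\|\nabla R_\lambda w\|_{s+1-\delta}&\lesssim\lambda^{-\delta/2}\|w\|_s\qquad(0\le\delta\le2),\label{res3}\\
\|\nabla R_\lambda(U\prec w)-U\prec\nabla R_\lambda w\|_{\theta+1/3}&\lesssim\tn U\,\|w\|_{\theta-1}.\label{res4}
\end{align}
\end{lemma}
\begin{proof}
The decay of the heat semigroup on each block gives $\|\Delta_mR_\lambda w\|_\infty\lesssim(\lambda+4^m)^{-1}\|\Delta_mw\|_\infty$. The equation for $R_\lambda w$ then gives $\|\partial_t\Delta_mR_\lambda w\|_\infty\lesssim\|\Delta_mw\|_\infty$. The first bound yields \eqref{res2} and \eqref{res3}. Interpolating between the two yields \eqref{res1}, since $\sum_m2^{m(2-\theta)}(\lambda+4^m)^{-5/6}\lesssim\lambda^{-r}$.

For \eqref{res4}, compare \cite[Lemma 3.4]{CC}. With $U_m=\sum_{l<m-1}\Delta_lU$ and $k_s$ as in \eqref{heat}, the $m$-th term of the commutator is
\[
\int_0^\infty\!\!\int e^{-(\lambda-1)s}k_s(y)\,[U_m(t+s,x-y)-U_m(t,x)]\,\Delta_mw(t+s,x-y)\,dy\,ds .
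\]
Its spectrum lies in an annulus of size $2^m$. By \eqref{heat} it is $O(2^{-m(\theta+1/3)})\tn U\|w\|_{\theta-1}$.
\end{proof}

\subsection{Graph theory}
Consider $n$ agents on a fixed connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Let $D=nd$ and $x=(x_1,\dots,x_n)\in\R^D$, and let $\Pi x=(x_i-\frac1n\sum_jx_j)_i$ be the disagreement. With $sig^p(s)=\operatorname{sign}(s)|s|^p$, define
\[
\varphi(s)=\alpha_2s+\alpha_3\,sig^p(s)+\alpha_4\,sig^q(s),\qquad c_i(x)=-\sum_ja_{ij}\varphi(x_i-x_j).
\]
Here $\alpha_2>0$, $\alpha_3,\alpha_4\ge0$, $0<p<1<q$, and $\varphi$ acts on each coordinate. Then $c=-\nabla W$ for the convex function
\[
W(x)=\frac12\sum_{i,j}a_{ij}\sum_{l=1}^d\int_0^{x_{il}-x_{jl}}\varphi(s)\,ds .
\]

\begin{lemma}\label{lem:graph}
One has $c(x)=\Pi c(x)=c(\Pi x)$, and $x\cdot c(x)\le-\kappa_0|\Pi x|\,|c(x)|$ for some $\kappa_0>0$.
\end{lemma}
\begin{proof}
The identities follow from the symmetry of the weights. Let $s$ be the largest coordinate difference across an edge. Then $-x\cdot c(x)=\frac12\sum a_{ij}(x_i-x_j)\cdot\varphi(x_i-x_j)\gtrsim s\varphi(s)$. Also $|c(x)|\lesssim\varphi(s)$, and $|\Pi x|\lesssim s$ by connectivity.
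\end{proof}

\subsection{Well-posedness and stability}
We write $\dist$ for the bounded-Lipschitz distance between probability measures, on $\R^D$ or on $C([0,\infty);\R^D)$. It metrizes weak convergence.

\begin{lemma}[\cite{SV,DZ}]\label{lem:sv}
Consider an It\^o equation with continuous drift and a bounded, continuous, uniformly elliptic diffusion matrix. It has a weak solution, unique in law, up to explosion. If it is autonomous and never explodes, its semigroup is strong Feller and irreducible. If it also has an invariant probability measure, the law of the solution converges to that measure from every initial point.
\end{lemma}

\section{Problem Formulation}
\subsection{Distributed optimization}
Agent $i$ can evaluate its cost $f_i(t,\cdot):\R^d\to\R$ and observe the states of its neighbors. Let $\bar f=\frac1n\sum_if_i$. The following is a version in probability of the problem in \cite{LH}.

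\begin{problem}\label{P}
Given $\varrho>0$, steer the agents so that, for every sufficiently large $t$, with probability at least $1-\varrho$,
\[
|\Pi x(t)|\le\varrho\qquad\text{and}\qquad\max_i\bar f(t,x_i(t))-\min\bar f(t,\cdot)\le\varrho .
\]
\end{problem}

\subsection{Slow-fast coupling system}
\begin{definition}
A \emph{stencil} is a compactly supported $\R^d$-valued measure $\nu$ on $\R^d$ that is odd under $y\mapsto-y$ and satisfies $\int y_k\,\nu_l(dy)=\delta_{kl}$. It is \emph{finite} if its support is finite. The associated estimator is
\[
A_\gamma f(x)=\frac1\gamma\int f(x+\gamma y)\,\nu(dy),\qquad A_0f=\nabla f .
\]
\end{definition}
The estimator of \cite{LH} is $\nu=\frac12\sum_l\mathbf e_l(\delta_{\mathbf e_l}-\delta_{-\mathbf e_l})$, and central differences of every order are finite stencils. If $\rho$ is a smooth, even, compactly supported probability density, the \emph{mollifier stencil} $\nu=-\nabla\rho\,dy$ gives the exact gradient of the mollified cost $\rho_\gamma*f$.

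The slow-fast system (SF-SMASs) is
\begin{align}
dx_i&=[-\alpha g_i+c_i(x)]\,dt+\sqrt2\,dB_i,\label{slow}\\
\eps\,dg_i&=[A_{\gamma_t}f_i(t,x_i)-g_i]\,dt+\beta_\eps\sqrt\eps\,dB_i^g .\label{fast}
\end{align}
Here $\alpha>0$, $\eps\in(0,1]$, the radius $\gamma_t\in(0,1]$ is continuous in $t$, $\beta_\eps$ is bounded, and $g(0)$ is fixed. The Brownian motions and $x(0)$ are independent, and $\E|x(0)|^2<\infty$. The reduced system (R-SMASs) is the case $\eps=0$, in which $g_i=A_{\gamma_t}f_i(t,x_i)$.

\begin{remark}
This is the scheme of \cite{LH} with the excitation $r_i\equiv1$ and with independent noises of constant intensity. The value $\sqrt2$ is a choice of time unit. Nondegeneracy of the noise in \eqref{slow} is essential to our proofs.
\end{remark}

\section{Main results}
\begin{assumption}\label{A}
There are $\mu,L,H>0$ and $\theta\in(0,1]$ such that $f_i=h_i+\psi_i$, where:
\begin{enumerate}
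\item[(i)] $h_i$ is continuous, and $h_i(t,\cdot)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. With $z_t=\arg\min\sum_ih_i(t,\cdot)$,
\[
|\nabla h_i(t,z_t)|\le L,\qquad|\nabla h_i(t,x)-\nabla h_i(s,x)|\le L|t-s|(1+|x-z_t|).
\]
\item[(ii)] $|\psi_i|\le H$ and $|\psi_i(t,x)-\psi_i(s,y)|\le H(|t-s|+|x-y|)^\theta$.
\end{enumerate}
\end{assumption}

The constant $H$ need not be small, so the convex part only provides confinement. By (i), $z_t$ is $(L/\mu)$-Lipschitz and $|A_\gamma h_i-\nabla h_i|\lesssim\gamma$. Every global minimizer $x_t^*$ of $\bar f(t,\cdot)$ satisfies $|x^*_t-z_t|\le2\sqrt{H/\mu}$.

On $\R^D$ we write $h=\sum_ih_i(t,x_i)$ and $\psi=\sum_i\psi_i(t,x_i)$, and we split the estimator into
\[
F=-\alpha\big(A_{\gamma_t}h_i(t,x_i)\big)_i,\qquad b=-\alpha\big(A_{\gamma_t}\psi_i(t,x_i)\big)_i .
\]
Given $B^g$, the variable $g$ is a locally bounded functional of the path of $x$. Girsanov's theorem therefore gives a solution of \eqref{slow}--\eqref{fast}, unique in law. It does not explode, because $b$ is bounded on bounded time intervals, $F$ grows linearly, and $x\cdot c(x)\le0$.

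\subsection{Stochastic Singular Perturbation Analysis}
In this subsection Assumption \ref{A} holds with $\theta>1/3$. Lowering $\theta$ if necessary, we take $\theta<1/2$. Constants never depend on $\eps$ or on the function $\gamma_t$. For $\lambda\ge1$ put
\[
K=\nabla\big(R_\lambda-R_{\lambda+1/\eps}\big),\qquad Q_i=\sum_{j=1}^D(K_jb_i)\circ b_j ,
\]
where $i,j$ now index the coordinates of $\R^D$. The operator $K$ obeys the bounds of Lemma \ref{lem:res} for $\nabla R_\lambda$. The two factors in $Q$ have total regularity $2\theta-1<0$, so Lemma \ref{lem:bony} does not control it.

\begin{lemma}\label{lem:parity}
One has $\|b\|_{\theta-1}+\|Q\|_{2\theta-1}\le C$, uniformly in $\lambda$. The series defining each $\Delta_lQ$ converges uniformly in $\eps$, $\gamma_t$, $\lambda$, and $\psi_i$ satisfying (ii). The same holds for $\gamma_t\equiv0$.
\end{lemma}
\begin{proof}
Fix $m$ and let $E(t)=\sum_{|l-m|\le2}\Delta_l\psi(t)$. Then $\|E\|_\infty\lesssim2^{-m\theta}$ and $\|E(t+s)-E(t)\|_\infty\lesssim s^\theta$.

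For $|m'-m|\le1$ we have $\Delta_{m'}b_j(t)=o*E(t)$. The kernel $o$ is obtained by applying the $j$-th component of $-\alpha A_{\gamma_t}$ to the kernel of $\Delta_{m'}$. It is odd, and
\[
|o|_0\lesssim\min(2^m,\gamma_t^{-1}),\qquad|o|_1\lesssim\min(2^m,\gamma_t^{-1})(2^{-m}+\gamma_t)\lesssim1 .
\]
This proves the bound on $b$. Composing with the odd kernel in \eqref{heat} gives
\[
\Delta_mK_jb_i(t)=\int_0^\infty k_s*E(t+s)\,ds,\qquad|k_s|_0+2^m|k_s|_1\lesssim4^me^{-cs4^m},
\]
where $k_s$ is even. Replacing $E(t+s)$ by $E=E(t)$ changes the product $\Delta_mK_jb_i\,\Delta_{m'}b_j$ by $O(2^{-2m\theta}2^{m(1-\theta)})$.

Put $\Omega_{y,z}(x)=E(x-y)E(x-z)$ and note that $\Omega_{-y,-z}(x)=\Omega_{y,z}(x+y+z)$. Since $k_s(y)o(z)$ changes sign under $(y,z)\mapsto(-y,-z)$,
\[
(k_s*E)(o*E)(x)=\frac12\iint k_s(y)\,o(z)\,[\Omega_{y,z}(x)-\Omega_{y,z}(x+y+z)]\,dy\,dz .
\]
The block $\Delta_l$ of the bracket is $O(2^l|y+z|2^{-2m\theta})$. Integrating in $y$, $z$ and $s$ yields
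\[
\|\Delta_l(\Delta_mK_jb_i\,\Delta_{m'}b_j)\|_\infty\lesssim2^{l-2m\theta}+2^{m(1-3\theta)} .
\]
Only $m\ge l-C$ contribute. Since $3\theta>1$, the sum over these $m$ converges geometrically and is $O(2^{l(1-2\theta)})$.
\end{proof}

The next lemma constructs a vector field $u$ and a matrix field $V$ that remove both the rough drift and the filter.

\begin{lemma}\label{lem:corr}
Let $\delta\in(0,1/2]$. For every large enough $\lambda$, independently of $\eps\in[0,1]$ and $\gamma_t$, there are $u$ and $V$ with the following properties.
\begin{enumerate}
\item[(a)] $\tn u+\tn{\nabla u}+\tn V\le\delta$. If $\eps>0$, then $\|\nabla V\|_\infty\lesssim\eps^{(\theta-1)/2}$.
\item[(b)] $u\in C^{1,2}$, $V\in C^{1,2}$ if $\eps>0$, $V=\nabla u$ if $\eps=0$, and
\begin{equation}\label{pde}
\HH u=\lambda u-(I+V)b,\qquad\eps\HH V=V-\nabla u+\eps\lambda V .
\end{equation}
\item[(c)] There is $\bar u$, depending only on $\alpha\psi$ and $\lambda$, such that $u^N\to\bar u$ and $\nabla u^N\to\nabla\bar u$ locally uniformly whenever $\eps_N\to0$, $\sup_t\gamma^N_t\to0$, and $\psi^N\to\psi$ locally uniformly with the same $H$ and $\theta$.
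\end{enumerate}
\end{lemma}
\begin{proof}
We look for the $k$-th row $U$ of $I+V$ as a solution of $U=\mathbf e_k+K(U\cdot b)$. For any pair $(U,U^\sharp)$ with $\tn U+\|U^\sharp\|_{\theta+1/3}<\infty$, define
\[
\zeta_k=\sum_j\big(U_j\prec b_j+b_j\prec U_j+U_jQ_j+U_j^\sharp\circ b_j\big)+\sum_{i,j}\mathcal C(U_i,K_jb_i,b_j).
\]
By Lemmas \ref{lem:bony} and \ref{lem:parity}, the five terms have regularities $\theta-1$, $\theta-\frac23$, $2\theta-1$, $2\theta-\frac23$ and $2\theta-\frac23$. The last three are defined because $2\theta-\frac23>0$. Consider the affine map
\[
(U,U^\sharp)\longmapsto\Big(\mathbf e_k+K\zeta_k,\ \ \mathbf e_k+K\zeta_k-\sum_iU_i\prec Kb_i\Big).
\]
By \eqref{res1}, \eqref{res3} and \eqref{res4}, the two components of its linear part are bounded in their respective norms by
\[
C\lambda^{-r}\big(\tn U+\|U^\sharp\|_{\theta+1/3}\big)\qquad\text{and}\qquad C\tn U+C\lambda^{-r}\|U^\sharp\|_{\theta+1/3}.
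\]
In the norm $\tn U+\lambda^{-r/2}\|U^\sharp\|_{\theta+1/3}$ the linear part is therefore $O(\lambda^{-r/2})$. For large $\lambda$ there is a unique fixed point, and $\tn U\lesssim1$. The second bound then gives $\|U^\sharp\|_{\theta+1/3}\lesssim1$. Hence $\|\zeta\|_{\theta-1}\lesssim1$, uniformly in $\lambda$.

Set $u=R_\lambda\zeta$ and $V=K\zeta$. The first part of (a) follows from \eqref{res1}. For the second, $K$ carries the weight $e^{-\lambda s}(1-e^{-s/\eps})\le e^{-s}\min(1,s/\eps)$, so
\[
\|\nabla V\|_\infty\lesssim\sum_m2^{m(3-\theta)}\min(4^{-m},\eps^{-1}16^{-m})\lesssim\eps^{(\theta-1)/2}.
\]

At the fixed point, $U_j=U_j^\sharp+\sum_iU_i\prec K_jb_i$. Since $\gamma_t>0$, the function $b$ is continuous, and H\"older in $x$ locally uniformly in $t$. All products in $\zeta_k$ are thus classical, and they add up to $U\cdot b$. So $\zeta=(I+V)b$, and Schauder theory gives $u\in C^{1,2}$ and the first equation in \eqref{pde}. For $\eps>0$ the resolvent identity gives $V=\eps^{-1}R_\lambda(\nabla u-V)$, which proves the rest of (b).

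The same fixed point exists for $\eps=0$ and $b=-\alpha\nabla\psi$, and it defines $\bar u$. For (c), say that a sequence converges \emph{blockwise} if it is bounded in the relevant norm and each of its blocks converges pointwise in $(t,x)$. Then $b^N\to-\alpha\nabla\psi$ blockwise, and $Q^N$ converges blockwise by Lemma \ref{lem:parity}.

Each operation above preserves this convergence. For the resolvents this is dominated convergence, and $R_{\lambda+1/\eps_N}$ tends to zero on each block. A block of a paraproduct involves only finitely many blocks of its arguments. For resonant products and for $\mathcal C$, Lemma \ref{lem:bony} with slightly smaller exponents allows us to truncate the arguments with a uniformly small error. Thus every term of the Neumann series for the fixed point converges blockwise, and hence so does $\zeta^N$. It follows that $u^N$ and $\nabla u^N$ converge pointwise, and locally uniformly by (a).
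\end{proof}

Let $\Phi(t,x)=x+u(t,x)$. For R-SMASs, It\^o's formula and \eqref{pde} give
\begin{equation}\label{zv}
d\Phi(t,x)=\nabla\Phi\,\big[(c+F)\,dt+\sqrt2\,dB\big]+\lambda u\,dt .
\end{equation}
The rough drift has disappeared from this equation. Write $\mathbf z_t=(z_t,\dots,z_t)$.

\begin{lemma}\label{lem:lyap}
There is $\delta_0\in(0,1/2]$, depending only on $\mu$, $L$ and $\kappa_0$, with the following property. Suppose $|u|+|\nabla u|\le\delta_0$ and $F+\alpha\nabla h$ is bounded. Then no solution of \eqref{zv} explodes, and for some $\kappa>0$,
\[
\E|x(t)-\mathbf z_t|^2\le Ce^{-\kappa t}\,\E|x(0)-\mathbf z_0|^2+C .
\]
\end{lemma}
\begin{proof}
Let $Z=\Phi(t,x)-\mathbf z_t$, $[Z]=\sqrt{1+|Z|^2}$ and $k=\mu/(4L)$. We use $\Lambda(Z)=[Z]+k[\Pi Z]$, which has $|\nabla\Lambda|\le2$ and a bounded Hessian.

Assumption \ref{A} gives $|F|\le\alpha L[Z]+C$ and $Z\cdot F/[Z]\le-\alpha\mu[Z]+C$. For $\delta_0\le\mu/(8L)$ we obtain
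\[
\nabla\Lambda\cdot\nabla\Phi\,F\le-\alpha(\mu-kL-2\delta_0L)[Z]+C\le-\tfrac12\alpha\mu[Z]+C .
\]
By Lemma \ref{lem:graph}, $Z\cdot c=\Pi Z\cdot c\le-(\kappa_0|\Pi x|-1)|c|$. If $|\Pi x|$ exceeds a large constant, then
\[
\nabla\Lambda\cdot\nabla\Phi\,c\le(-k\kappa_0/2+2\delta_0)|c|,
\]
which is nonpositive for $\delta_0\le k\kappa_0/4$. Otherwise $c$ is bounded.

The terms $\lambda u$ and $\dot{\mathbf z}_t$ and the diffusion matrix are bounded. The drift of $\Lambda^2$ is therefore at most $-\kappa\Lambda^2+C$. Localization and Gr\"onwall's inequality finish the proof.
\end{proof}

From now on we take $\delta=\delta_0$ in Lemma \ref{lem:corr}. The map $\bar\Phi(t,\cdot)=\mathrm{id}+\bar u(t,\cdot)$ is a bi-Lipschitz $C^1$ diffeomorphism. Define the \emph{limit diffusion} $\bar x$ by
\begin{equation}\label{limit}
d\bar\Phi(t,\bar x)=\nabla\bar\Phi\,\big[(c-\alpha\nabla h)\,dt+\sqrt2\,dB\big]+\lambda\bar u\,dt .
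\end{equation}
As an equation for $\bar\Phi(t,\bar x)$, it is covered by Lemmas \ref{lem:sv} and \ref{lem:lyap}. It has a global solution, unique in law.

\begin{theorem}\label{th:limit}
Let Assumption \ref{A} hold with $\theta>1/3$, and fix any stencil. Suppose $0\le\eps_N\to0$, $\sup_t\gamma_t^N\to0$, and the initial laws converge weakly. Then the solutions $x^N$ of \eqref{slow}--\eqref{fast} converge in law in $C([0,\infty);\R^D)$ to $\bar x$. The law of $\bar x$ does not depend on the stencil or on $\lambda$.

The costs may also depend on $N$, provided that Assumption \ref{A} holds with fixed constants and $\psi^N\to\psi$, $\nabla h^N\to\nabla h$ locally uniformly.
\end{theorem}
\begin{proof}
Fix a horizon $T$. We first multiply $c$ and $F$, and the corresponding terms in \eqref{limit}, by a compactly supported continuous cutoff that equals one on the ball of radius $R$. We omit the index $N$ where possible.

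For $\eps>0$, split $-\alpha g=G^h+Y/\eps$, where
\[
\eps\dot G^h=F-G^h,\qquad dY=(b-Y/\eps)\,dt-\alpha\beta_\eps\sqrt\eps\,dB^g,\qquad Y(0)=0 .
\]
Then $dx=(P+Y/\eps)\,dt+\sqrt2\,dB$, and $P=c+G^h$ is bounded on $[0,T]$.

To estimate $Y$, let $w=R_{1/\eps}b$. By \eqref{res2}, $|w|\lesssim\eps^{(1+\theta)/2}$ and $|\nabla w|\lesssim\eps^{\theta/2}$. The process $\eta=Y+w(t,x)$ satisfies
\[
d\eta=\eps^{-1}\big[w-(I-\nabla w)(\eta-w)\big]dt+\nabla w\,(P\,dt+\sqrt2\,dB)-\alpha\beta_\eps\sqrt\eps\,dB^g .
\]
For small $\eps$, the drift of $|\eta|^2$ is at most $-|\eta|^2/(2\eps)+C\eps^\theta$. The quadratic variation of its martingale part grows at rate at most $C\eps^\theta|\eta|^2$. The Gr\"onwall and Burkholder--Davis--Gundy inequalities give
\begin{equation}\label{Y}
\sup_{t\le T}\E|Y|^2\lesssim\eps^{1+\theta},\qquad\E\sup_{t\le T}|Y|^2\lesssim\eps^\theta .
\end{equation}

Now let $M_{kl}=\sum_j\partial_lV_{kj}Y_j$. In It\^o's formula for $\Phi+(I+V)Y$, the first equation in \eqref{pde} cancels all terms containing $b$. The second cancels the terms $(\nabla u-V)Y/\eps$. What remains is
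\begin{align*}
d\big[\Phi+(I+V)Y\big]={}&(\nabla\Phi+M)(P\,dt+\sqrt2\,dB)+\lambda(u+VY)\,dt\\
&+\eps^{-1}MY\,dt-\alpha\beta_\eps\sqrt\eps\,(I+V)\,dB^g .
\end{align*}
By Lemma \ref{lem:corr}(a) and \eqref{Y}, $\E|M|^2\lesssim\eps^{2\theta}$ and
\[
\eps^{-1}\E|MY|\lesssim\eps^{-1}\eps^{(\theta-1)/2}\eps^{1+\theta}=\eps^{(3\theta-1)/2}.
\]
Consequently
\begin{equation}\label{approx}
\Phi(t,x(t))=\Phi(0,x(0))+\int_0^t(\nabla\Phi\,P+\lambda u)\,ds+\sqrt2\int_0^t\nabla\Phi\,dB+\mathcal R_t,
\end{equation}
where $\E\sup_{t\le T}|\mathcal R_t|\lesssim\eps^{(3\theta-1)/2}$. For $\eps=0$ this holds with $P=c+F$ and $\mathcal R=0$, by \eqref{zv}.

The integrands in \eqref{approx} are bounded, so the processes $\Phi^N(t,x^N)$ are tight. By Lemma \ref{lem:corr}(a), so are the $x^N$. Since $F^N$ converges locally uniformly to a continuous field, tightness implies that $G^h-F(t,x)\to0$ in $L^1(0,T)$ in probability. By Lemma \ref{lem:corr}(c), every limit point solves the martingale problem of the truncated equation \eqref{limit}. Lemma \ref{lem:sv} then gives convergence of the truncated systems.

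Each truncated process agrees in law with the original one until it leaves the ball. By the portmanteau theorem,
\[
\limsup_N\mathbb P\Big(\sup_{t\le T}|x^N|\ge R\Big)\le\mathbb P\Big(\sup_{t\le T}|\bar x|\ge R\Big),
\]
and the right side tends to zero as $R\to\infty$. This removes the cutoff.

Finally, $x^N$ does not depend on $\lambda$, so neither does its limit. Any two stencils admit a common $\lambda$, and then they have the same $\bar u$.
\end{proof}

\begin{remark}
Taking the mollifier stencil and $\eps=0$ shows that $\bar x$ is also the limit of the exact gradient dynamics for the mollified costs. In this sense it solves $d\bar x_i=[-\alpha\nabla f_i(t,\bar x_i)+c_i]\,dt+\sqrt2\,dB_i$, although $\nabla f_i$ may exist nowhere.
\end{remark}

\subsection{Convergence Analysis of the Reduced System}
We now turn to the infinite time horizon.

\begin{theorem}\label{th:geub}
Let Assumption \ref{A} hold with $\theta>1/3$, and let $x_t^*$ be any global minimizer of $\bar f(t,\cdot)$. There are $C,\kappa>0$, independent of the function $\gamma_t$, such that R-SMASs satisfies
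\[
\E\sum_i|x_i(t)-x_t^*|^2\le Ce^{-\kappa t}\,\E\sum_i|x_i(0)-x_0^*|^2+C,\qquad t\ge0 .
\]
The constants depend on the costs only through $\mu$, $L$, $H$ and $\theta$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:lyap} to \eqref{zv}, and use $|x_t^*-z_t|\le2\sqrt{H/\mu}$.
\end{proof}

This bound does not distinguish between local minima. The next theorem does, through the Gibbs measures
\[
\pi_t(dx)\propto\exp\Big(-\alpha\sum_if_i(t,x_i)-W(x)\Big)dx .
\]

\begin{theorem}\label{th:gibbs}
Let Assumption \ref{A} hold with $\theta>1/3$, and let $\gamma_t\to0$. For $\omega\in(0,1]$, let $x^\omega$ solve R-SMASs for the costs $f_i(\omega t,\cdot)$, with a fixed initial law. Then
\[
\lim_{\omega\to0}\ \limsup_{t\to\infty}\ \dist\big(\operatorname{Law}x^\omega(t),\pi_{\omega t}\big)=0 .
\]
In particular, for static costs the law of $x(t)$ converges to the Gibbs measure.
\end{theorem}
\begin{proof}
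First consider static costs. Then \eqref{limit} is autonomous. Let $S_t$ be the semigroup of $\bar x$. With the mollifier stencil and a constant radius, R-SMASs is a nonexplosive gradient diffusion, so the Gibbs measure of the mollified costs is invariant. These measures converge to $\pi$ as $\gamma\to0$, and Theorem \ref{th:limit} shows that $\pi$ is invariant for $S_t$.

Let $\phi$ be bounded and continuous. By Lemma \ref{lem:sv}, the functions $\phi_j=\sup_{l\ge j}|S_l\phi-\pi(\phi)|$, with $j,l$ integers, decrease to zero. The functions $S_1\phi_j$ are continuous and also decrease to zero. Dini's theorem gives $S_j\phi\to\pi(\phi)$ locally uniformly.

For general costs, take any $\omega_N\to0$ and $t_N\to\infty$. It suffices to show that the distance tends to zero along a subsequence. Translate all agents by $-z_{\omega_Nt_N}$, which affects neither $c$ nor $\dist$. By the Arzel\`a--Ascoli theorem we may assume that the translated $\psi_i$ and $\nabla h_i$ at time $\omega_Nt_N$ converge locally uniformly. The limits define static costs satisfying Assumption \ref{A}, with Gibbs measure $\pi$ and semigroup $S_t$. By dominated convergence, the translated measures $\pi_{\omega_Nt_N}$ converge to $\pi$.

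By Theorem \ref{th:geub} and a diagonal argument, we may also assume that the translated law of $x^{\omega_N}(t_N-j)$ converges to some $m_j$ for every integer $j\ge0$. The second moments of the $m_j$ are bounded uniformly in $j$.

Restart the system at time $t_N-j$. Its radii tend to zero uniformly, and its costs converge to the same static limit because $\omega_N\to0$. Theorem \ref{th:limit} gives $m_0(\phi)=m_j(S_j\phi)$. Letting $j\to\infty$ and using the tightness of $(m_j)$, we obtain $m_0=\pi$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:gibbs}, for every $\varrho>0$ there are gains $\alpha,\alpha_2$ and a speed $\omega_0>0$ such that R-SMASs solves Problem \ref{P} for the costs $f_i(\omega t,\cdot)$ whenever $\omega\le\omega_0$.
\end{corollary}
\begin{proof}
Take $\alpha_2=J\alpha$ and put
\[
\mathcal E_t(x)=\sum_if_i(t,x_i)-n\min\bar f(t,\cdot)+\frac J4\sum_{i,j}a_{ij}|x_i-x_j|^2 .
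\]
Uniformly in $t$ and $J$, one has $|x-\mathbf z_t|^2+J|\Pi x|^2\lesssim\mathcal E_t+C$. The costs are uniformly equicontinuous on balls of fixed radius around $z_t$. We can therefore fix a large $J$ and a small $\delta>0$ such that both inequalities of Problem \ref{P} hold on the $\delta$-neighborhood of $\{\mathcal E_t\le\delta\}$.

Moreover, $\mathcal E_t\le\delta/2$ on a ball around $(x_t^*,\dots,x_t^*)$ whose radius is independent of $t$ and $\alpha$. The part of $W$ containing $\alpha_3,\alpha_4$ is nonnegative, and it is bounded on that ball. Hence $\pi_t(\mathcal E_t>\delta)\le Ce^{-\alpha\delta/2}$ for $\alpha\ge1$, with $C$ independent of $t$ and $\alpha$. Choose $\alpha$ large and apply Theorem \ref{th:gibbs}.
\end{proof}

\subsection{Sharpness of the Exponent}
In this subsection the costs are static. We fix $h_i$ satisfying Assumption \ref{A}(i) and take $f_i=h_i+\psi$, where $\psi$ now denotes one function on $\R^d$ shared by all agents. For a bounded continuous field $v$ on $\R^d$, let $\PP^v$ be the law of
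\[
dx_i=[-\alpha\nabla h_i(x_i)+c_i(x)+v(x_i)]\,dt+\sqrt2\,dB_i .
\]
By Girsanov's theorem, on each bounded time interval $\PP^v$ is continuous in total variation with respect to $\|v\|_\infty$, uniformly in the initial law. For fixed $\eps$ and $\gamma_t>0$, the law of the solution $x$ of \eqref{slow}--\eqref{fast} is continuous with respect to $\|\psi\|_\infty$ in the same sense.

Let $s_\gamma(k)=\gamma^{-1}\int\sin(\gamma k\cdot y)\,\nu(dy)$, with $s_0(k)=k$. A \emph{ripple} at the scales $\ell_N\to0$ is a sequence
\[
\rho_N(x)=-\alpha^{-1}\ell_N^{1/3}\sum_ka_k(x)\sin(k\cdot x/\ell_N).
\]
The sum runs over finitely many nonzero $k\in\R^d$, and the $a_k$ are smooth and bounded with bounded derivatives. Note that $\|\rho_N\|_{C^\theta}\lesssim\ell_N^{1/3-\theta}$.

Let $b(\xi)$ be a vector-valued sum of cosines with nonzero frequencies, and let $\langle\cdot\rangle$ denote the mean in $\xi$. For $\he\ge0$ set
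\[
\mathcal T=(-\Delta)^{-1}(1-\he\Delta)^{-1},\qquad U=\mathcal Tb_l,\qquad S=(2-\he\Delta)^{-1}\nabla^2U,
\]
and define the $l$-th component of the cubic drift by
\begin{equation}\label{cubic}
\mathcal V_{\he}[b]_l=-\big\langle(\mathcal T\operatorname{div}b)\,(b\cdot\nabla U)\big\rangle+2\he\,\big\langle\big((1-\he\Delta)^{-1}b\big)\cdot Sb\big\rangle .
\end{equation}
For an unfiltered gradient it vanishes. Indeed, if $b=\nabla\phi$ with $\langle\phi\rangle=0$, then
\begin{equation}\label{zero}
\mathcal V_0[\nabla\phi]_l=\big\langle\phi\,\nabla\phi\cdot\nabla(-\Delta)^{-1}\partial_l\phi\big\rangle=\tfrac12\langle\phi^2\partial_l\phi\rangle=0 .
\end{equation}

\begin{lemma}\label{lem:ratchet}
Suppose that $\eps_N/\ell_N^2\to\he<\infty$, and that $\gamma^N_t/\ell_N\to\hat\gamma<\infty$ locally uniformly in $t$, with time derivatives locally bounded uniformly in $N$. The case $\gamma^N\equiv0$ is allowed. Let $\psi_0\in C_c^\infty$, and let the initial laws converge. Then the law of $x$ for $\psi=\psi_0+\rho_N$ converges to $\PP^{v-\alpha\nabla\psi_0}$, where
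\[
v(x)=\mathcal V_{\he}\Big[\sum_ka_k(x)\,s_{\hat\gamma}(k)\cos(k\cdot\xi)\Big].
\]
This remains true if a fixed bounded Lipschitz field is added to the drift of \eqref{slow} and to that of the limit.
\end{lemma}
\begin{proof}
We work on a bounded time interval and stop when $x$ leaves a large ball. Fix an agent and omit its index and $N$. In this proof $\he$ stands for $\eps/\ell^2$. With $b(t,x,\xi)=\sum_ka_k(x)s_{\gamma_t/\ell}(k)\cos(k\cdot\xi)$,
\[
-\alpha A_{\gamma_t}f=\ell^{-2/3}b(t,x,x/\ell)-\alpha\nabla(h+\psi_0)+o(1).
\]
Split $-\alpha g=\ell^{-2/3}\Gamma+G$, where $\eps\dot\Gamma=b-\Gamma$ and $\Gamma(0)=0$. If $\eps=0$, take $\Gamma=b$. Then $\Gamma$ is bounded and $G$ has bounded second moments. Write $P\approx P'$ if $\int_0^t(P-P')\,ds\to0$ uniformly in $t$, in probability. Integrating the linear equation for $G$ gives $G\approx-\alpha\nabla(h+\psi_0)$.

Let $\mathcal L_0=\Delta_\xi+\he^{-1}(b-\Gamma)\cdot\nabla_\Gamma$. For the functions $\chi_j$ below, It\^o's formula for $\ell^{1+j/3}\chi_j(t,x,x/\ell,\Gamma)$ gives
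\begin{equation}\label{ito}
-\ell^{(j-3)/3}\mathcal L_0\chi_j\approx\ell^{(j-2)/3}\,\Gamma\cdot\nabla_\xi\chi_j,\qquad j=1,2,3 .
\end{equation}
Indeed, the other drift terms are $O(\ell^{j/3})(1+|G|)$, and the martingale coefficient is $O(\ell^{j/3})$.

From here on, all operators act in $\xi$. The function $b\cdot\nabla U$ is odd in $\xi$, so it has mean zero and we may define
\begin{align*}
Z&=(1-\he\Delta)^{-1}\big[2\he Sb+\nabla(-\Delta)^{-1}(b\cdot\nabla U)\big],\\
\chi_1&=\he\,\Gamma_l+(-\Delta)^{-1}b_l,\\
\chi_2&=\he\,\Gamma\cdot\nabla U+(-\Delta)^{-1}(b\cdot\nabla U),\\
\chi_3&=\he^2\,\Gamma\cdot S\Gamma+\he\,\Gamma\cdot Z+(-\Delta)^{-1}\big(b\cdot Z-\langle b\cdot Z\rangle\big).
\end{align*}
These functions and their derivatives stay bounded for bounded $\he$. Direct substitution gives
\[
-\mathcal L_0\chi_1=\Gamma_l,\qquad-\mathcal L_0\chi_2=\Gamma\cdot\nabla\chi_1,\qquad-\mathcal L_0\chi_3=\Gamma\cdot\nabla\chi_2-\langle b\cdot Z\rangle .
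\]
For $\eps=0$ the same identities hold with $\mathcal L_0=\Delta$ and $\Gamma=b$. Using \eqref{ito} three times,
\[
\ell^{-2/3}\Gamma_l\approx\ell^{-1/3}\,\Gamma\cdot\nabla\chi_1\approx\Gamma\cdot\nabla\chi_2\approx\langle b\cdot Z\rangle=\mathcal V_{\he}[b]_l\approx v_l(x).
\]

Thus $x$ satisfies the limiting integral equation up to an error that tends to zero uniformly in probability. The limiting drift is continuous, and it is one-sided Lipschitz because $W$ is convex. Gr\"onwall's inequality shows that $x$ is uniformly close, in probability, to the solution of the limiting equation with the same noise and initial state. That solution is global and depends continuously on its initial state, so we may let the ball grow.
\end{proof}

The next lemma shows that no finite stencil and no tuning removes the cubic drift.

\begin{lemma}\label{lem:span}
Let $d\ge2$, let $\nu$ be finite, and let $(\eps_N,\gamma_N)\to0$ with $\eps_N\ge0$ and $\gamma_N>0$. Along a subsequence there are scales $\ell_N$ as in Lemma \ref{lem:ratchet} for which the drifts $v$ of compactly supported ripples are uniformly dense in $C_c(\R^d;\R^d)$. If $\eps_N/\gamma_N^2\to0$, one can take $\ell_N=\gamma_N$.
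\end{lemma}
\begin{proof}
Only triples of signed frequencies with sum zero contribute to \eqref{cubic}. It suffices to find $d$ groups of frequencies, with constant amplitudes, such that their drifts $v_1,\dots,v_d$ form a basis and no zero-sum triple mixes groups. Multiplying the $j$-th group by $a_j\in C_c^\infty$ then gives $v=\sum_ja_j^3v_j$, and such fields are dense. After passing to a subsequence, one of two cases holds.

\emph{Case 1: $\eps_N/\gamma_N^2$ is bounded away from zero.} Take $\ell_N=J\sqrt{\eps_N}$, so that $\he=J^{-2}>0$, and let $\gamma_N/\ell_N\to\hat\gamma$ along a further subsequence. For large $J$, the number $\hat\gamma$ is so small that $\mathsf n\cdot s_{\hat\gamma}(\mathsf n)$ and $\mathsf n\cdot s_{\hat\gamma}(2\mathsf n)$ are positive for all unit vectors $\mathsf n$. Using the frequencies $\mathsf n$ and $2\mathsf n$, we can then arrange
\[
\mathsf n\cdot b=\cos(\mathsf n\cdot\xi)+\cos(2\mathsf n\cdot\xi).
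\]
With $r_j=(1+j^2\he)^{-1}$ and $r_j'=(2+j^2\he)^{-1}$, formula \eqref{cubic} gives
\[
\mathsf n\cdot\mathcal V_{\he}[b]=\frac{r_1}4\big[r_1-r_2-2\he(r_1r_1'+r_2r_1'+r_2r_2')\big]
=\frac{-3\he^2(2+5\he)}{4(1+\he)^2(2+\he)(1+2\he)(1+4\he)}\ne0 .
\]
Choose each $\mathsf n_{j+1}$ orthogonal to $v_1,\dots,v_j$. The matrix $(\mathsf n_i\cdot v_j)$ is triangular with nonzero diagonal, so both families are bases. The independence of the $\mathsf n_j$ excludes mixed triples.

\emph{Case 2: $\eps_N/\gamma_N^2\to0$.} Take $\ell_N=\gamma_N$, so that $\he=0$ and $\hat\gamma=1$. Let $k_1,k_2$ be linearly independent and $k_3=-k_1-k_2$. Put $\sigma_j=s_1(k_j)$ and $b=\sum_j\sigma_j\cos(k_j\cdot\xi)$. Then \eqref{cubic} becomes
\begin{equation}\label{triad}
\mathcal V_0[b]=\frac14\sum_{(i,j,l)}\frac{(\sigma_i\cdot k_i)(\sigma_j\cdot k_l)}{|k_i|^2|k_l|^2}\,\sigma_l,
\end{equation}
where the sum is over the permutations of $(1,2,3)$.

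We use the fact that a finite stencil cannot distinguish certain high frequencies from low ones. Given a unit vector $\mathsf n$, choose a unit vector $\mathsf t\perp\mathsf n$. By Dirichlet's approximation theorem there is a sequence $\tau\to\infty$ along which $\tau\,\mathsf t\cdot y\to0$ modulo $2\pi$ for every atom $y$ of $\nu$. For small $\delta>0$ take
\[
k_1=\delta\mathsf t,\qquad k_2=\delta\mathsf n+\tau\mathsf t,\qquad k_3=-\delta(\mathsf t+\mathsf n)-\tau\mathsf t .
\]
Along this sequence the $\sigma_j$ converge. Up to $O(\delta^3)$, their limits $\bar\sigma_j$ are $\delta\mathsf t$, $\delta\mathsf n$ and $-\delta(\mathsf t+\mathsf n)$.

In \eqref{triad}, the terms with $j=1$ are $O(\tau^{-2})$. Put $w=(\bar\sigma_3\cdot\mathsf t)\bar\sigma_2-(\bar\sigma_2\cdot\mathsf t)\bar\sigma_3=-\delta^2\mathsf n+O(\delta^4)$. The terms with $i=1$ and with $l=1$ give
\[
4\tau\,\mathcal V_0[b]\longrightarrow\frac{(\bar\sigma_1\cdot k_1)\,w-(w\cdot k_1)\,\bar\sigma_1}{|k_1|^2}=-\delta^2\mathsf n+O(\delta^4).
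\]
So $\mathsf n\cdot\mathcal V_0[b]\ne0$ for some triple. As $\mathsf n$ was arbitrary, there are $d$ triples whose drifts form a basis. This property is stable under small perturbations, so we may take the $2d$ generating frequencies linearly independent over $\mathbb Q$. That excludes mixed triples.
\end{proof}

Let $\mathcal X^\theta$ be the closure of $C_c^\infty(\R^d)$ in the $\theta$-H\"older norm. A property is \emph{generic} if it holds on a dense $G_\delta$ subset of $\mathcal X^\theta$.

\begin{theorem}\label{th:sharp}
Let $d\ge2$. Fix a finite stencil, static $h_i$ satisfying Assumption \ref{A}(i), and an initial law. Let $(\eps_N,\gamma_N)\to0$ be any sequence with $\eps_N\ge0$ and constant radii $\gamma_N>0$. Denote by $\PP_N(\psi)$ the corresponding law of $x$ for the costs $h_i+\psi$.
\begin{enumerate}
\item[(a)] There is a compactly supported $\frac13$-H\"older function $\psi$ for which $\PP_N(\psi)$ does not converge.
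\item[(b)] Let $0<\theta<1/3$. For generic $\psi\in\mathcal X^\theta$, every $\PP^v$ with $v\in C_c(\R^d;\R^d)$ is a subsequential limit of $\PP_N(\psi)$.
\item[(c)] Let $0<\theta<1/3$, and let $\gamma_t$ be $C^1$ with $\gamma_t\to0$ and $\dot\gamma_t/\gamma_t\to0$. For generic $\psi\in\mathcal X^\theta$, R-SMASs with this radius satisfies $\limsup_{t\to\infty}\E|x(t)|^2=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b) we pass to the subsequence of Lemma \ref{lem:span}.

(a) Fix a compactly supported ripple $\rho_N$ with drift $v\ne0$. Since the state has full support at positive times, $\delta=\dist(\PP^v,\PP^0)/10$ is positive. By Lemma \ref{lem:ratchet} with $\eps=\gamma=0$ and by \eqref{zero}, adding $\rho_N$ to a function $\psi\in C_c^\infty$ changes $\PP^{-\alpha\nabla\psi}$ and $\PP^{v-\alpha\nabla\psi}$ by $o(1)$.

Start from $\psi_0=0$ and $N_0=1$. Given $\psi_{j-1}$, use Lemma \ref{lem:ratchet} with the zero ripple to choose $N_j'>N_{j-1}$ such that
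\[
\dist\big(\PP_{N_j'}(\psi_{j-1}),\PP^{-\alpha\nabla\psi_{j-1}}\big)\le\delta .
\]
Then put $\psi_j=\psi_{j-1}+\rho_{N_j}$, with $N_j>N_j'$ so large that $\ell_{N_j}\le\ell_{N_{j-1}}/2$ and
\[
\dist\big(\PP_{N_j}(\psi_j),\PP^{v-\alpha\nabla\psi_{j-1}}\big)\le\delta .
\]
We also require that passing from $\psi_{j-1}$ to $\psi_j$ moves each of the laws $\PP^{-\alpha\nabla\psi}$, $\PP^{v-\alpha\nabla\psi}$ and $\PP_N(\psi)$, $N\le N'_j$, by at most $2^{-j}\delta$.

The uniform limit $\psi$ of the $\psi_j$ has compact support, and
\[
|\psi(x)-\psi(y)|\lesssim\sum_j\ell_{N_j}^{1/3}\min\big(1,|x-y|/\ell_{N_j}\big)\lesssim|x-y|^{1/3}.
\]
For every $j$, the law $\PP_{N_j}(\psi)$ is within $3\delta$ of $\PP^v$, and $\PP_{N_j'}(\psi)$ is within $3\delta$ of $\PP^0$. Hence the sequence does not converge.

(b) For $v\in C_c$ and $j\ge1$, consider the set of $\psi$ such that $\dist(\PP_N(\psi),\PP^v)<1/j$ for some $N\ge j$. It is open. To see that it is dense, let $\psi_0\in C_c^\infty$ and choose a compactly supported ripple whose drift is close to $v+\alpha\nabla\psi_0$. By Lemma \ref{lem:ratchet}, $\psi_0+\rho_N$ belongs to the set for large $N$, while $\|\rho_N\|_{C^\theta}\to0$. Intersect these sets over $j$ and over a countable dense family of $v$, and apply Baire's theorem. The claim follows because the set of subsequential limits is closed.

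(c) For an integer $J\ge1$, let $\mathcal B_J$ be the set of $\psi$ with $\E|x(t)|^2\le J$ for all $t\ge J$. It is closed, since second moments are weakly lower semicontinuous. By Baire's theorem it suffices to show that it has empty interior.

There is a field $v_*\in C_c$ such that, under $\PP^{v_*}$, the event $|x(1)|^2>9J$ has probability at least $3/4$ from every initial point with $|x(0)|^2\le2J$. Indeed, take $v_*(y)=-J'(y-y_0)$ with $|y_0|$ large and then $J'$ large, and cut it off outside a large ball. For every field uniformly close to $v_*$, this probability is at least $1/2$. For such a field, $\E|x(0)|^2\le J$ implies $\E|x(1)|^2\ge9J/4$.

Suppose $\mathcal B_J$ has an interior point. Then it has one of the form $\psi_0\in C_c^\infty$. Let $\ell_N$ be the radius at time $t=N$. By Lemma \ref{lem:span}, choose a compactly supported ripple whose drift $v$ makes $v-\alpha\nabla\psi_0$ close to $v_*$. For large $N$ we have $\psi_0+\rho_N\in\mathcal B_J$, so for this cost both $x(N)$ and $x(N+1)$ have second moment at most $J$.

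Pass to a subsequence along which the laws of $x(N)$ converge, and restart at time $N$. Lemma \ref{lem:ratchet} applies with $\hat\gamma=1$, because $\dot\gamma_t/\gamma_t\to0$. In the limit $\PP^{v-\alpha\nabla\psi_0}$, the second moments at times $0$ and $1$ are both at most $J$. This contradicts the previous paragraph's choice of $v$ close to $v_*+\alpha\nabla\psi_0$.
\end{proof}

\begin{remark}
Fix $d\ge2$, a finite stencil and a sequence $(\eps_N,\gamma_N)\to0$. Theorems \ref{th:limit} and \ref{th:sharp} show that SF-SMASs converges in law for all costs satisfying Assumption \ref{A} if and only if $\theta>1/3$. Part (c) covers all radii $(1+t)^{-a}$ with $a>0$, including the one simulated in \cite{LH}.
\end{remark}

\section{An Example}
The cubic drift can be computed exactly. Let $d=2$, $\eps=0$ and $h_i(x)=|x|^2/2$, and use coordinate-wise central differences with a constant radius $\gamma$. For $a>0$, add to each cost
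\[
\psi_\gamma(x)=-\frac{a\gamma^{1/3}}\alpha\sum_{j=1}^3\sin\frac{k_j\cdot x}\gamma,\qquad
k_1=\tfrac\pi3(1,2),\quad k_2=\tfrac\pi3(1,-2),\quad k_3=\tfrac\pi3(-2,0).
\]
The vectors $\sigma_j$ are $\frac{\sqrt3}2(1,1)$, $\frac{\sqrt3}2(1,-1)$ and $\frac{\sqrt3}2(-1,0)$. Formula \eqref{triad} gives the constant drift
\[
v=\frac{27\sqrt3}{200\pi^2}\,a^3\,\mathbf e_1 .
\]
As $\gamma\to0$, the costs converge uniformly to $|x|^2/2$ and their global minimizers tend to the origin. By Lemma \ref{lem:ratchet}, however, the average of the agents converges to an Ornstein--Uhlenbeck process centered at $v/\alpha$. This point is arbitrarily far from the origin when $a$ is large. By \eqref{zero}, exact gradients of the same costs lead to a process centered at the origin.

\section{Conclusion}
This paper identifies $1/3$ as the critical H\"older exponent of slow-fast distributed optimization with finite odd stencils and independent Brownian disturbances, in dimension $d\ge2$. Above it, the scheme has the same limit as exact gradient dynamics for mollified costs. The reduced system can then track global minima of slowly varying nonconvex costs that are bounded perturbations of strongly convex ones. At and below it, a cubic drift destroys convergence for some costs, whatever the order of the stencil and the relation between the two small parameters.

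Some questions remain open. Our infinite-horizon results concern the reduced system, and the comparison with $\eps>0$ holds on bounded time intervals. We do not know whether the bound of Theorem \ref{th:geub} holds at exactly $\theta=1/3$, and we prove no fixed-time consensus estimate for rough costs. It would also be of interest to find the critical exponent under degenerate or common noise.

\end{document}
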